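\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{examp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\one}{\mathbf{1}}

\title{Universal Learning from the Trace of a Concept Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
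\maketitle

\begin{abstract}
Can one learning rule be optimal for all concept classes at once? In the PAC model it can. The one-inclusion graph predictor looks only at the \emph{trace} of the class, that is, at the labellings which the class allows on the training points and the test point. In the theory of universal learning of Bousquet, Hanneke, Moran, van Handel and Yehudayoff, by contrast, an optimal learner is built for each class by solving an infinite game.

We determine which universal rates can be achieved from the trace alone. There are exactly four possibilities: exponential, linear, arbitrarily slow, and no better than a coin toss. We characterize each of them, and construct a single rule that attains the best one for every class. The characterization is in terms of sequences of indistinguishable points, and it differs from the known characterization by trees: a class can be learnable at an exponential rate while every rule based on its trace is arbitrarily slow.

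The difficulty of learning from the trace is not monotone in the class. On a countable domain, every class can be \emph{enlarged} so that our rule attains the optimal rate of the original class among all learning algorithms. In the other direction, a class that our rule fails to learn at an exponential rate contains one of three explicit classes, and a class that it fails to learn at a linear rate contains one of two.
\end{abstract}

\tableofcontents

\section{Introduction}

A learning curve records how the error of an algorithm decays as more examples are drawn from a fixed distribution. Bousquet, Hanneke, Moran, van Handel and Yehudayoff \cite{BHMHY} proved that the best decay that can be guaranteed for a concept class is exponential, linear, or arbitrarily slow. They also showed that empirical risk minimization (ERM) can miss these rates by an arbitrary amount. Their optimal learners are derived from winning strategies in infinite games played over the whole domain, and so they depend on the global structure of the class.

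PAC theory needs nothing of the kind. The one-inclusion graph predictor \cite{HLW} is one rule, the same for all classes, and its worst-case expected error is optimal up to a constant factor. It only asks which labellings of the observed points the class permits. The failure of ERM leaves open whether some other rule of this sort could serve as a general principle for universal learning. This paper finds the best such rule and determines what it achieves.

\subsection{The learning problem}

We work in the setting of \cite{BHMHY}. The domain $\X$ is a Polish space. A \textbf{concept class} is a nonempty set $\cH=\{\mathsf h(\theta,\cdot):\theta\in\Theta\}$, where $\Theta$ is Polish and $\mathsf h:\Theta\times\X\to\{0,1\}$ is Borel. For a distribution $P$ on $\X\times\{0,1\}$ we write $\er(f)=P\{(x,y):f(x)\ne y\}$, and we call $P$ \textbf{realizable} if $\inf_{h\in\cH}\er(h)=0$. A collection of labelled points is \textbf{consistent} with $\cH$ if each finite part of it agrees with some concept. An i.i.d.\ sequence from a realizable distribution is almost surely consistent, since its first $n$ terms fail to be so with probability at most $n\inf_h\er(h)$.

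An algorithm $\hat h_n$ learns $\cH$ \textbf{at rate} $R$ if every realizable $P$ admits $C,c>0$ with $\E[\er(\hat h_n)]\le CR(cn)$ for all $n$. An achievable rate is \textbf{optimal} if every algorithm has $\E[\er(\hat h_n)]\ge CR(cn)$ infinitely often, for some realizable $P$ and some $C,c>0$. If this lower bound holds for every $R(n)\to0$, then $\cH$ requires \textbf{arbitrarily slow rates}.

An \textbf{infinite Littlestone tree} carries one point at each node, and an \textbf{infinite VCL tree} carries $k+1$ points at each node of depth $k\ge0$. In both, a node has one child for every labelling of its points, and every path from the root is consistent with $\cH$.

\begin{thm}[{\cite[Theorem 1.9]{BHMHY}}]\label{thm:source}
Let $|\cH|\ge3$. The optimal rate is $e^{-n}$ if $\cH$ has no infinite Littlestone tree. It is $1/n$ if $\cH$ has such a tree but no infinite VCL tree. A class with an infinite VCL tree requires arbitrarily slow rates.
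\end{thm}

\subsection{Trace rules}

The \textbf{trace} of $\cH$ on a list of points is
\[
T(x_1,\dots,x_m)=\{(h(x_1),\dots,h(x_m)):h\in\cH\}\subseteq\{0,1\}^m .
\]
The set of lists whose trace contains a given vector is analytic. Hence $T$ is universally measurable, which is all the measurability we need.

\begin{defn}
A \textbf{trace rule} $L$ is a sequence of maps $L_n$ that assign a number $L_n(\tau,y)\in[0,1]$ to each $\tau\subseteq\{0,1\}^{n+1}$ and $y\in\{0,1\}^n$. Given examples $(X_i,Y_i)_{i\le n}$ and a test point $x$, it predicts $1$ with probability
\[
L_n\big(T(X_1,\dots,X_n,x),(Y_1,\dots,Y_n)\big).
\]
Its expected error under $P$ is denoted $e_n(L,P)$. The \textbf{trace rate} of $\cH$ is its optimal rate when only trace rules are admitted as algorithms.
\end{defn}

Thus a trace rule may ask of any labelling of any observed points whether it is consistent with $\cH$. It has unlimited computing power, and in our lower bounds it may even be chosen with $\cH$ in mind. It does not see the names of the points. Appendix~\ref{app} shows that, for exponential and linear rates, names are of no use to an algorithm that must work however the domain is encoded.

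\begin{center}
\textbf{Question.} \emph{What is the trace rate of a class, and does one rule attain it for all classes?}
\end{center}

\subsection{Basic examples}

The claims about the following classes are justified in Section~\ref{sec:examples}.

\begin{examp}\label{ex:nat}
Let $\cH$ be the thresholds $\one_{x\ge t}$ on $\N=\{1,2,\dots\}$. Predict $1$ only when the trace and the training labels force it. This rule makes no errors once it has seen the least positive example in the support, if there is one. Its rate is exponential.
\end{examp}

\begin{examp}\label{ex:gap}
Let $\cH$ be the thresholds on $\{\pm1/k:k\in\N\}$. The optimal rate is again exponential. However, the trace reveals only the order of the points. If the target is $\one_{x>0}$ and the test point falls between the negative and the positive training points, a trace rule cannot tell on which side of $0$ it lies. The trace rate is linear.
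\end{examp}

\begin{examp}\label{ex:blocks}
Let $\X$ be the disjoint union of blocks $B_1,B_2,\dots$ with $|B_k|=2k$, and let $b:\X\to\{0,1\}$ take each value $k$ times on $B_k$. For $c\in\{0,1\}$, let $\cB_c$ consist of the functions that, for some $k$, agree with $b$ before $B_k$, are arbitrary on $B_k$, and equal $c$ after $B_k$. The optimal rate is exponential, but the trace rate is arbitrarily slow.
\end{examp}

\begin{examp}\label{ex:intervals}
Let $\cH$ be the finite unions of intervals in $[0,1]$. Let $X$ be uniform and $Y=\one_{X\ge1/2}$. The trace is almost surely the whole cube, so every trace rule has error $1/2$.
\end{examp}

\subsection{Main results}

Our first theorem says that these examples exhaust the possibilities, and that there is a best trace rule.

\begin{thm}\label{thm:main}
There is a deterministic trace rule $L^*$ such that every class with $|\cH|\ge3$ satisfies exactly one of the following.
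\begin{enumerate}[\rm(i)]
\item The trace rate is $e^{-n}$, and $L^*$ attains it.
\item The trace rate is $1/n$, and $L^*$ attains it.
\item The trace rate is arbitrarily slow, and $e_n(L^*,P)\to0$ for every realizable $P$.
\item Some realizable $P$ has $e_n(L,P)=1/2$ for every trace rule $L$ and every $n$.
\end{enumerate}
Moreover, $e_n(L^*,P)\le4(\vc(\cH)+1)/\lfloor n/3\rfloor$ for every realizable $P$ and $n\ge3$.
\end{thm}

To tell the cases apart we need to name the points that a trace rule confuses. Two tuples $z,z'\in\X^k$ are \textbf{twins over} a finite list $F$ if $T(F,z)=T(F,z')$.

\begin{defn}\label{def:twin}
A \textbf{twin system} of widths $k_1,k_2,\dots$ consists of tuples $z_\ell^y\in\X^{k_\ell}$, one for each \emph{level} $\ell\ge1$ and each $y\in\{0,1\}^{k_\ell}$, such that:
\begin{itemize}
\item labelling every $z_\ell^y$ by $y$ is consistent with $\cH$;
\item the tuples of level $\ell$ are twins over the list $E_\ell$ of all points in earlier levels.
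\end{itemize}
It is an \textbf{infinite twin sequence} if $k_\ell=1$ for all $\ell$, and an \textbf{infinite VC-twin sequence} if $k_\ell=\ell$ for all $\ell$.
\end{defn}

In words, an infinite twin sequence is a sequence of pairs, each made of a negative and a positive example, that cannot be told apart using the previous pairs. In Example~\ref{ex:gap} the pairs are $(-1/\ell,1/\ell)$.

\begin{defn}
A \textbf{shattered distribution} is a realizable $P$ such that $P\{Y=1\}=1/2$ and $T(X_1,\dots,X_n)=\{0,1\}^n$ almost surely for every $n$.
\end{defn}

\begin{thm}\label{thm:char}
In Theorem~\ref{thm:main}:
\begin{itemize}
\item case {\rm(i)} holds if $\cH$ has no infinite twin sequence;
\item case {\rm(ii)} holds if it has an infinite twin sequence but no infinite VC-twin sequence;
\item case {\rm(iii)} holds if it has an infinite VC-twin sequence but no shattered distribution;
\item case {\rm(iv)} holds if it has a shattered distribution.
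\end{itemize}
\end{thm}

Adding concepts to a class creates more targets, but it also makes the trace more informative. The second effect can win. On a countable domain it can close the entire gap between Theorems~\ref{thm:source} and~\ref{thm:char}.

\begin{thm}\label{thm:enlarge}
Let $\X$ be countable.
\begin{itemize}
\item $\cH$ has no infinite Littlestone tree if and only if some class $\cG\supseteq\cH$ on $\X$ has no infinite twin sequence.
\item $\cH$ has no infinite VCL tree if and only if some class $\cG\supseteq\cH$ on $\X$ has no infinite VC-twin sequence.
\end{itemize}
One can choose $\cG$ so that each of its members differs in at most one point from a pointwise limit of concepts in $\cH$.
\end{thm}

So on a countable domain, the optimal rate of $\cH$ among all algorithms is the best rate that the fixed rule $L^*$ achieves on a superclass of $\cH$.

Our last theorem concerns smaller classes. Say that $\cH$ \textbf{contains} a class $\cG$ on a domain $\mathcal Z$ if there is a map $\iota:\mathcal Z\to\X$ such that $\{(\iota(z),g(z)):z\in\mathcal Z\}$ is consistent with $\cH$ for every $g\in\cG$. This relation is reflexive and transitive. For $c_0,c_1\in\{0,1\}$, define $\cP_{c_0c_1}=\{g_k:k\in\N\}$ on $\N$ by
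\[
g_k(j)=\begin{cases} j\bmod2&\text{if }j<k,\\ 1-(k\bmod2)&\text{if }j=k,\\ c_{k\bmod2}&\text{if }j>k.\end{cases}
\]
Placing even $j$ at $-1/j$ and odd $j$ at $1/j$ identifies $\cP_{10}$ with a class of thresholds like that of Example~\ref{ex:gap}.

\begin{thm}\label{thm:basis}
Let $\cH$ be any concept class.
\begin{itemize}
\item $L^*$ learns every class contained in $\cH$ at rate $e^{-n}$ if and only if $\cH$ contains none of $\cP_{00},\cP_{11},\cP_{10}$.
\item $L^*$ learns every class contained in $\cH$ at rate $1/n$ if and only if $\cH$ contains neither $\cB_0$ nor $\cB_1$.
\end{itemize}
\end{thm}

Two limitations should be noted. The rule $L^*$ is a finite computation on the trace, but we make no claim about its running time. Also, we do not know whether Theorem~\ref{thm:enlarge} extends to uncountable domains.

\subsection{Technical overview}

\paragraph{Upper bounds.}
A few sample points serve as anchors, and the relation of being twins over them cuts the domain into finitely many cells. If there is no infinite twin sequence, enough anchors make the label constant on each cell, and the target becomes a finite table. If there is no infinite VC-twin sequence, enough anchors make some label pattern impossible in each cell of tuples. Such a table of forbidden patterns is what \cite{BHMHY} obtain from a winning strategy; here it is estimated from the data. The passage from tables to rates, by votes over batches and one-inclusion graphs, follows their approach.

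For consistency we study the $\sigma$-field of sets that the cells can approximate. Either it determines the label, or a reweighting of $P$ makes the label independent of it. In the latter case the trace is independent of the labels but must contain them, so it is the whole cube.

\paragraph{Lower bounds.}
We keep one random twin from each level and use Fatou's lemma to fix one hard distribution, as in \cite{AL,BHMHY}. Unlike in those works, the target is held fixed. Only the marginal distribution is random.

\paragraph{Changing the class.}
To enlarge $\cH$, we exhaust its closure by small sets $K_1\subseteq K_2\subseteq\cdots$ and allow the members of $K_x$ one exception, at the point $x$. An exception then certifies membership in a small set, and the certificate is visible in the trace. Theorem~\ref{thm:basis} is proved by exchanging twins until the relevant concepts are constant on all later points.

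\subsection{Related work}

\paragraph{Universal rates.}
The optimal learners of \cite{BHMHY}, and of its fine-grained and agnostic extensions \cite{BHMST,HM}, are designed for a given class. The closest study of a class-independent principle is by Hanneke and Xu \cite{HX}. They show that worst-case ERM is exponentially fast only for finite classes, and arbitrarily slow whenever the VC dimension is infinite. Their eluder and VC-eluder sequences require the version space to remain undecided along a consistent sequence. Our sequences require, in addition, that examples with different labels look alike. Nakkiran \cite{Nak} obtains one learner that competes with all time-bounded learners by enumerating programs, a different kind of universality from ours.

\paragraph{Oracles and computability.}
Daskalakis and Golowich \cite{DG} show that an oracle that only decides consistency suffices for efficient PAC learning. See \cite{AADDF,AHR} for online learning with oracles. These works concern uniform bounds. The closest negative result is due to Kaloci\'nski and Steifer \cite{KS}, who exhibit an effectively presented class that has no infinite Littlestone tree and no computable online learner. Their class has an uncomputable function in its closure. Our Examples~\ref{ex:gap} and~\ref{ex:blocks} are computationally trivial, and their difficulty comes from missing information.

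\paragraph{Related ideas.}
An infinite twin sequence is an analogue for traces of an infinite chain of splitting types in model theory \cite{She}. Lemma~\ref{lem:lock} is a locking argument in the spirit of \cite{BB}. Almost surely shattered samples are the obstruction in Talagrand's work on the Glivenko--Cantelli problem \cite{Tal}, and classifying points by their relation to random anchors is familiar from graph limits \cite{LS}.

\section{Examples}\label{sec:examples}

This section applies the main theorems to concrete classes. We also use the elementary Lemma~\ref{lem:basic} below.

\subsection{Classes for which the trace suffices}

\begin{examp}[Finite dimensions]
The tuples of a VC-twin sequence are shattered, so a VC class has no such sequence. A class of finite Littlestone dimension is learned by $L^*$ at rate $e^{-n}$, by Theorem~\ref{thm:basis}. Indeed, each of $\cP_{00},\cP_{11},\cP_{10}$ induces infinitely many thresholds on the odd or on the even integers, and so has infinite Littlestone dimension.
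\end{examp}

\begin{examp}[Positive examples are informative]
Suppose that every point is labelled $1$ by only finitely many concepts. This holds in Examples 2.3, 2.6 and 2.7 of \cite{BHMHY}, all of which have infinite VC dimension. An infinite twin sequence would give, for each $\ell\ge2$, a concept whose first disagreement with the labels is at level $\ell$. All these concepts label $z_1^1$ by $1$, which is impossible. So $L^*$ is exponentially fast.
\end{examp}

\begin{examp}[Monotone concepts]
Let $\cH$ consist of coordinatewise nondecreasing functions on $\N^d$, such as the positive halfspaces of \cite[Example 2.10]{BHMHY}. In an infinite twin sequence, Dickson's lemma would give $\ell<m$ with $z_\ell^1\le z_m^1$. Then $(1,0)$ lies in $T(z_\ell^1,z_m^0)$ but not in $T(z_\ell^1,z_m^1)$, a contradiction. Again $L^*$ is exponentially fast.
\end{examp}

\begin{examp}[Consistency without uniform convergence]
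Let $\cH$ consist of $[0,1]$ and its finite subsets. If $X$ is uniform and $Y=1$, the ERM that returns the set of training points has error $1$. But there is no shattered distribution: its marginal would be nonatomic, and then every concept would have error $1/2$. So the error of $L^*$ tends to zero for every realizable distribution.
\end{examp}

\subsection{Trace rates versus optimal rates}\label{sec:versus}

In Examples~\ref{ex:gap} and~\ref{ex:blocks}, every point has a label that only finitely many concepts give it. The depth of a Littlestone tree is therefore bounded once its root is chosen, and the optimal rate is exponential. In the language of \cite[Section 3.4]{BHMHY}, these classes have ordinal Littlestone dimension $\omega$, the least infinite value.

In Example~\ref{ex:gap}, the points $\pm1/\ell$ occupy the same position in the order relative to all earlier pairs. They form an infinite twin sequence. The VC dimension is $1$, so the trace rate is $1/n$.

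In Example~\ref{ex:blocks}, let $z_\ell^y$ consist of $\ell$ distinct points of $B_\ell$ on which $b$ takes the values $y$. The concepts whose free block precedes $B_\ell$ equal $c$ on $z_\ell^y$. The others agree with $b$ on $E_\ell$ and together realize every pattern on $z_\ell^y$. Hence $T(E_\ell,z_\ell^y)$ does not depend on $y$, and we have an infinite VC-twin sequence.

Finally, let $\cU$ be the union of $\cB_0$ and the thresholds on $\R$, on disjoint domains, with each concept extended by zero. The VC-twin sequence just described survives, and the thresholds supply an infinite Littlestone tree. There is no infinite VCL tree, since every point has a label that leaves a VC class.

A typical sequence drawn from a shattered distribution has all its finite subsets shattered, and so yields an infinite VCL tree. Also, the trace rate is never better than the optimal rate. The possible combinations are therefore exactly the following seven.

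\begin{center}
\begin{tabular}{l|cccc}
optimal rate $\backslash$ trace rate & $e^{-n}$ & $1/n$ & arbitrarily slow & coin toss\\ \hline
$e^{-n}$ & Ex.~\ref{ex:nat} & Ex.~\ref{ex:gap} & Ex.~\ref{ex:blocks} & --\\
$1/n$ & -- & thresholds on $\R$ & $\cU$ & --\\
arbitrarily slow & -- & -- & $\{0,1\}^{\N}$ & Ex.~\ref{ex:intervals}
\end{tabular}
\end{center}

\section{Twins and the learning rule}

\subsection{Elementary properties}

For $A\subseteq\X$, let $\overline{\cH}_A\subseteq\{0,1\}^A$ be the set of labellings of $A$ that are consistent with $\cH$. It is compact in the product topology.

\begin{lem}\label{lem:basic}
Consider a twin system with point set $A$ and labelling $h\in\overline{\cH}_A$.
\begin{enumerate}[\rm(a)]
\item Any infinite subsequence of the levels is a twin system.
\item Distinct levels are disjoint.
\item {\rm(Exchange)} For $g\in\overline{\cH}_A$ and any $\ell,y,y'$, some $g'\in\overline{\cH}_A$ agrees with $g$ on $E_\ell$ and has $g'(z_\ell^{y'})=g(z_\ell^y)$.
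\item If $g\in\overline{\cH}_A$ agrees with $h$ on level $\ell$, then each tuple of level $\ell$ is shattered by the concepts that agree with $g$ on $E_\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
The trace on a sublist is a projection of the trace on the list, which gives (a). For (b), suppose that the $i$th point of $z_\ell^y$ is some $x$ in $E_\ell$. Every vector of $T(E_\ell,z_\ell^y)$ then has equal entries in these two positions. The same holds with any $y'$ in place of $y$, which contradicts consistency when $y_i'\ne h(x)$. Part (c) holds because $(g(E_\ell),g(z_\ell^y))\in T(E_\ell,z_\ell^y)=T(E_\ell,z_\ell^{y'})$. In (d) we have $g(z_\ell^y)=y$, so we can let $y$ vary in (c).
\end{proof}

\subsection{Twins in a random sample}

Fix a realizable $P$ and an i.i.d.\ sequence $(X_i,Y_i)$, and put $F_m=(X_1,\dots,X_m)$. Let $F$ be a finite list and $k\ge1$. A pair $(\tau,y)$ with $y\in\{0,1\}^k$ is \textbf{possible over} $F$ if, with positive probability, $k$ fresh examples have labels $y$ and points $z$ satisfying $T(F,z)=\tau$. There are finitely many possible pairs. Call $F$ \textbf{$k$-decisive} if for every $\tau$ there is $y\in\{0,1\}^k$ such that $(\tau,y)$ is not possible over $F$.

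\begin{lem}\label{lem:lock}
If $\cH$ has no infinite twin sequence, then $\Prob\{F_m\text{ is $1$-decisive}\}\to1$. If $\cH$ has no infinite VC-twin sequence, then $\Prob\{F_m\text{ is $m$-decisive}\}\to1$.
\end{lem}

\begin{proof}
Suppose that $F$ is $k$-decisive, that $F'$ extends $F$, and that $k'\ge k$. Then $F'$ is $k'$-decisive. Indeed, $T(F',z')$ determines the trace on $F$ and the first $k$ points of $z'$, and any extension of an impossible pattern is impossible. So it suffices to show that almost surely some $F_m$ is $1$-decisive in the first case, and some $F_m$ is $k$-decisive for some $k$ in the second.

Given $F_m$, the consecutive blocks of $k$ examples after time $m$ are i.i.d. Hence almost surely the sample is consistent and, for all $m$ and $k$, every pair that is possible over $F_m$ occurs in one of these blocks. Fix such an outcome and suppose that it has no decisive prefix of the required kind. We build a twin system, with $k_\ell=1$ in the first case and $k_\ell=\ell$ in the second.

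To build level $\ell$, take $m$ larger than every index used so far. Since $F_m$ is not $k_\ell$-decisive, there is $\tau$ such that $(\tau,y)$ is possible for all $y\in\{0,1\}^{k_\ell}$. Let $z_\ell^y$ be a block in which $(\tau,y)$ occurs. These tuples are twins over $F_m$, hence over $E_\ell$. The resulting system contradicts the hypothesis.
\end{proof}

The lemma suggests two simple learners for each pair $m,s\in\N$. Both use their first $m$ points $F_m$ as anchors.
\begin{itemize}
\item The \textbf{table learner} reads $s$ further examples. At $x$ it predicts the majority label among those that are twins of $x$ over $F_m$. Here and below, a tied or empty vote returns $0$.
\item The \textbf{pattern learner} reads $s$ further blocks of $m$ examples. It outputs $\phi:\X^m\to\{0,1\}^m$, where $\phi(z)$ is the lexicographically first pattern that labels no block which is a twin of $z$ over $F_m$. If there is none, $\phi(z)$ is the zero vector.
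\end{itemize}
Call $\phi$ \textbf{valid} if $m$ fresh examples, with points $z$ and labels $y$, almost surely have $\phi(z)\ne y$. Fix an enumeration of the pairs $(m,s)$, and let $\mathsf A_j$ and $\mathsf B_j$ be the table learner and the pattern learner for the $j$th pair.

\begin{lem}\label{lem:base}
If $\cH$ has no infinite twin sequence, some $\mathsf A_j$ has zero error with probability at least $7/8$. If $\cH$ has no infinite VC-twin sequence, some $\mathsf B_j$ has a valid output with probability at least $7/8$. In both cases $j$ may depend on $P$.
\end{lem}

\begin{proof}
Choose $m$ so that the relevant probability in Lemma~\ref{lem:lock} exceeds $15/16$. By dominated convergence, for large $s$ the pairs $(\tau,y)$ that the learner observes are exactly the possible ones with probability at least $15/16$. Suppose both events occur. Then the table learner gives each cell of positive probability its only possible label, and the pattern learner assigns an impossible pattern to every $\tau$.
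\end{proof}

\subsection{One-inclusion prediction}

Haussler, Littlestone and Warmuth \cite{HLW} proved that, for every $V\subseteq\{0,1\}^r$, the graph joining the vectors of $V$ at Hamming distance one has an orientation with all out-degrees at most $\vc(V)$. We use this in the following form.

\begin{lem}\label{lem:oig}
There is a map $\Pi(V,u)\in\{0,1\}$, defined for $V\subseteq\{0,1\}^r$ and $u\in\{0,1\}^{r-1}$, with the following property. Suppose that the law of a random pair $(V,v)$ is invariant under permutations of the coordinates, and that $v\in V$ and $\vc(V)\le d$ almost surely. Then
\[
\Prob\{\Pi(V,(v_1,\dots,v_{r-1}))\ne v_r\}\le2d/r .
\]
\end{lem}

\begin{proof}
Fix such an orientation for every $V$. Predict a hidden coordinate by the completion in $V$ if it is unique, by the head of the edge if there are two completions, and by $0$ if there is none. For $v\in V$, this is wrong for at most $\vc(V)$ choices of the hidden coordinate. Now apply a uniformly random permutation before predicting. The permuted pair is independent of the permutation, and the hidden position is uniform, so the error probability is at most $d/r$. Let $\Pi$ be the more likely output of this randomized procedure. This at most doubles the error probability.
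\end{proof}

For $\phi:\X^m\to\{0,1\}^m$, let $V_\phi(x_1,\dots,x_r)$ be the set of $v\in\{0,1\}^r$ such that
\[
(v_{i_1},\dots,v_{i_m})\ne\phi(x_{i_1},\dots,x_{i_m})\quad\text{for all distinct }i_1,\dots,i_m .
\]
Its VC dimension is less than $m$. As in \cite[Section 5.2]{BHMHY}, we feed this set to the one-inclusion predictor. The \textbf{$\phi$-predictor} trained on $(x_i,y_i)_{i\le N}$ is the classifier
\[
x\mapsto\Pi\big(V_\phi(x_1,\dots,x_N,x),(y_1,\dots,y_N)\big).
\]

\subsection{The rule $L^*$}

For $n<3$, predict $0$. Otherwise let $N=\lfloor n/3\rfloor$, and take three disjoint subsamples $S_1,S_2,S_3$ of size $N$. The \emph{copies} of $\mathsf A_j$ or $\mathsf B_j$ are its outputs on as many disjoint batches of $S_1$ as will fit. Form the following candidates, replacing any that is undefined by the constant $0$.
\begin{itemize}
\item Reject each copy of a table learner that misclassifies an example of $S_2$. Take the least $j$ such that $\mathsf A_j$ has at least one copy and at most a quarter of its copies are rejected. Let $f_1$ be the majority vote of all its copies.
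\item Let $f_2$ be the predictor $\Pi$, applied to the trace on the points of $S_2$ and the test point, and to the labels of $S_2$.
\item For $j\ge1$, let $f_{2j+1}$ be the majority vote of the $\phi$-predictors trained on $S_2$, where $\phi$ ranges over the copies of $\mathsf B_j$.
\item For $j\ge1$, let $f_{2j+2}$ be the first copy of $\mathsf A_j$.
\end{itemize}
Let $M_i$ be the number of mistakes of $f_i$ on $S_3$. The rule $L^*$ predicts with $f_I$, where $I$ is the least minimizer of $M_i+i$ over $1\le i\le n$.

Every step uses only training labels and traces on lists of training and test points. Those traces are determined by $T(X_1,\dots,X_n,x)$. So $L^*$ is a trace rule, and its definition does not mention $\cH$. The last step is a standard penalized validation, for which we need the following bounds.

\begin{lem}\label{lem:select}
For $n\ge3$ and $i\le n$,
\[
e_n(L^*,P)\le\Prob\{\er(f_1)>0\}\qquad\text{and}\qquad e_n(L^*,P)\le2\,\E[\er(f_i)]+2i/N .
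\]
\end{lem}

\begin{proof}
If $\er(f_1)=0$, then almost surely $M_1=0$ and $I=1$. This gives the first bound. For the second, condition on $S_1,S_2$ and put $\varepsilon_j=\er(f_j)$. Since $\E e^{-M_j}=(1-(1-e^{-1})\varepsilon_j)^N\le e^{-N\varepsilon_j/2}$, we have
\[
\E\,e^{N\varepsilon_I/2-M_I-I}\le\sum_{j\ge1}e^{-j}\le1 .
\]
Jensen's inequality gives $\frac N2\E\varepsilon_I\le\E[M_I+I]\le N\varepsilon_i+i$.
\end{proof}

By Lemma~\ref{lem:oig}, $\E[\er(f_2)]\le2\vc(\cH)/(N+1)$. Taking $i=2$ proves the last assertion of Theorem~\ref{thm:main}.

\section{Exponential rates}

\subsection{Exponential learning rate}

\begin{thm}\label{thm:expup}
If $\cH$ has no infinite twin sequence, then $L^*$ learns $\cH$ at rate $e^{-n}$.
\end{thm}

\begin{proof}
Fix a realizable $P$, and let $\mathsf A_J$ be given by Lemma~\ref{lem:base}. Choose $\varepsilon>0$ so that, for every $j\le J$, the output of $\mathsf A_j$ has error in $(0,\varepsilon]$ with probability at most $1/16$. Let $t$ be the largest sample size of $\mathsf A_1,\dots,\mathsf A_J$, and assume $q=\lfloor N/t\rfloor\ge1$. Each of these learners has at least $q$ independent copies. Consider three events.
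\begin{enumerate}[(1)]
\item At most a quarter of the copies of $\mathsf A_J$ have positive error.
\item For each $j\le J$, at most an eighth of the copies of $\mathsf A_j$ have error in $(0,\varepsilon]$.
\item For each $j\le J$, every copy of $\mathsf A_j$ with error greater than $\varepsilon$ is rejected.
\end{enumerate}
By Hoeffding's inequality and a union bound, they all hold except with probability
\[
e^{-q/32}+Je^{-q/128}+JN(1-\varepsilon)^N .
\]
Almost surely no copy of zero error is rejected. So (1) implies that the index $j$ used in $f_1$ is at most $J$. By (2) and (3), the fraction of its copies with positive error is at most $\frac14+\frac18<\frac12$. Hence $\er(f_1)=0$, and Lemma~\ref{lem:select} completes the proof.
\end{proof}

No algorithm is faster when $|\cH|\ge3$, by the following argument from \cite{Sch} and \cite[Lemma 4.2]{BHMHY}. Some two concepts agree at a point $x$ and differ at a point $x'$. Under the uniform marginal on $\{x,x'\}$, with probability $2^{-n-1}$ all training points are $x$ and the test point is $x'$. So one of the two targets forces error at least $2^{-n-2}$ infinitely often.

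\subsection{Twins force a linear rate}

\begin{thm}\label{thm:explow}
If $\cH$ has an infinite twin sequence, then for every trace rule $L$ there is a realizable $P$ with $e_n(L,P)\ge\frac1{20n}$ for infinitely many $n$.
\end{thm}

We prove a statement for arbitrary widths, which will be used again in the next section.

\begin{lem}\label{lem:lower}
Suppose that $\cH$ has a twin system of widths $k_\ell$. Let $p_\ell>0$ sum to $1$, and let $n_\ell$ be positive integers such that, for all large $\ell$,
\begin{equation}\label{eq:tail}
\frac{p_\ell}{k_\ell}+\sum_{j>\ell}p_j\le\frac1{2n_\ell}.
\end{equation}
Then for every trace rule $L$ there is a realizable $P$ with $e_{n_\ell}(L,P)\ge p_\ell/5$ for infinitely many $\ell$.
\end{lem}

\begin{proof}
Let $\mathbf y=(y_1,y_2,\dots)$ have independent uniform entries $y_\ell\in\{0,1\}^{k_\ell}$. To sample from $P_{\mathbf y}$, draw an \emph{address} $(\ell,i)$, with $i\le k_\ell$, with probability $p_\ell/k_\ell$. Return the $i$th point of $z_\ell^{y_\ell}$ and the label $y_\ell(i)$. Any finite number of levels agree with a concept, so $P_{\mathbf y}$ is realizable.

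Fix a large $\ell$, and draw $n_\ell$ training addresses and a test address independently of $\mathbf y$. Let $\Omega_\ell$ be the event that the test address is $(\ell,i)$ for some $i$, and that no training address equals $(\ell,i)$ or lies in a later level. By \eqref{eq:tail}, $\Prob(\Omega_\ell)\ge p_\ell/2$.

On $\Omega_\ell$, condition on all the addresses and on all bits of $\mathbf y$ except the test label $y_\ell(i)$. The training labels are then fixed. The trace given to $L$ is obtained from $T(E_\ell,z_\ell^{y_\ell})$ by selecting a fixed list of coordinates, so it too is fixed, by the twin property. Thus $L$ errs with conditional probability $1/2$. It follows that
\[
Z_\ell=p_\ell^{-1}\,\Prob\{L\text{ errs and the test address is in level }\ell\mid\mathbf y\}
\]
satisfies $\E Z_\ell\ge1/4$. As $0\le Z_\ell\le1$, Fatou's lemma gives $\E[\limsup_\ell Z_\ell]\ge1/4$. For some $\mathbf y$ we therefore have $Z_\ell\ge1/5$ infinitely often, and we take $P=P_{\mathbf y}$.
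\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explow}]
Apply Lemma~\ref{lem:lower} with $k_\ell=1$, $p_\ell=2^{-\ell}$, and $n_\ell=2^{\ell-2}$ for $\ell\ge2$.
\end{proof}

\section{Linear rates}

\subsection{Linear learning rate}

\begin{thm}\label{thm:linup}
If $\cH$ has no infinite VC-twin sequence, then $L^*$ learns $\cH$ at rate $1/n$.
\end{thm}

\begin{proof}
Fix a realizable $P$, and let $\mathsf B_j$, with parameters $(m,s)$, be given by Lemma~\ref{lem:base}. It has $q=\lfloor N/(m+sm)\rfloor$ copies. Take $n$ so large that $q\ge1$ and $2j+1\le n$. By Hoeffding's inequality, at least three quarters of the copies are valid, except with probability $e^{-q/32}$.

Condition on a sample $S_1$ for which this is so. If $\phi$ is valid, the labels of $S_2$ and of the test example almost surely form a vector in the corresponding set $V_\phi$. These $N+1$ examples are exchangeable, so the $\phi$-predictor errs with probability at most $2m/(N+1)$ by Lemma~\ref{lem:oig}. If the vote $f_{2j+1}$ errs, then at least a quarter of all copies are valid and have a predictor that errs. Markov's inequality gives
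\[
\E[\er(f_{2j+1})]\le e^{-q/32}+\frac{8m}{N+1}.
\]
Now apply Lemma~\ref{lem:select} with $i=2j+1$.
\end{proof}

\subsection{VC-twins force arbitrarily slow rates}

\begin{thm}\label{thm:linlow}
If $\cH$ has an infinite VC-twin sequence, then for every trace rule $L$ and every $R(n)\to0$ there is a realizable $P$ with $e_n(L,P)\ge R(n)/5$ for infinitely many $n$.
\end{thm}

\begin{proof}
Let $n_1=1$. For $\ell\ge2$, choose $n_\ell>n_{\ell-1}$ so large that
\[
p_\ell:=\max\{R(n_\ell),1/n_\ell\}\le\frac{2^{-\ell}}{4n_{\ell-1}},
\]
and put $p_1=1-\sum_{\ell\ge2}p_\ell>0$. Then $\sum_{j>\ell}p_j\le1/(4n_\ell)$. By Lemma~\ref{lem:basic}(a) there is a twin system of widths $k_\ell=4n_\ell$. Condition \eqref{eq:tail} holds, and Lemma~\ref{lem:lower} applies.
\end{proof}

\section{Consistency}

Under a shattered distribution the input of a trace rule is independent of the test label, which is a fair coin. Every trace rule therefore has error exactly $1/2$. We now show that this is the only obstruction to consistency.

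\begin{thm}\label{thm:cons}
If $\cH$ has no shattered distribution, then $e_n(L^*,P)\to0$ for every realizable $P$.
\end{thm}

\subsection{The sets visible in the trace}

Fix a realizable $P$ with marginal $\mu$ on $\X$. Let $\cC_m$ be the finite algebra of subsets of $\X$ generated by the map $x\mapsto T(F_m,x)$. These algebras are random and increase with $m$. For a $\mu$-measurable set $B$, put
\[
\delta_m(B)=\E\Big[\min_{D\in\cC_m}\mu(B\triangle D)\Big],\qquad \Sigma=\{B:\delta_m(B)\to0\}.
\]

\begin{lem}\label{lem:sigma}
The family $\Sigma$ is a $\sigma$-field. For every $r\ge1$, every $\tau\subseteq\{0,1\}^{r+1}$ and every bounded measurable $w:\X^r\to\R$, the function
\[
u(x)=\int w(F)\,\one_{T(F,x)=\tau}\,\mu^{r}(dF)
\]
is $\Sigma$-measurable.
\end{lem}

\begin{proof}
We have $\delta_m(\varnothing)=0$, $\delta_m(B^c)=\delta_m(B)$ and $\delta_m(B\cup B')\le\delta_m(B)+\delta_m(B')$, so $\Sigma$ is an algebra. Since $|\delta_m(B)-\delta_m(B')|\le\mu(B\triangle B')$, it is closed under increasing unions.

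Split $F_{qr}$ into $q$ blocks $F^1,\dots,F^q$ of length $r$, and let
\[
u_q(x)=\frac1q\sum_{i=1}^qw(F^i)\one_{T(F^i,x)=\tau}.
\]
This function is $\cC_{qr}$-measurable, and $\E\int(u_q-u)^2d\mu\le\|w\|_\infty^2/q$. If $\mu\{u=t\}=0$, it follows that $\E\,\mu(\{u>t\}\triangle\{u_q>t\})\to0$. Since $\delta_m$ is nonincreasing in $m$, we get $\{u>t\}\in\Sigma$. Such $t$ are dense in $\R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Let $\eta:\X\to[0,1]$ be the $\Sigma$-measurable function with $P\{Y=1,X\in B\}=\int_B\eta\,d\mu$ for all $B\in\Sigma$. Put $\gamma=\int\eta(1-\eta)\,d\mu$.

Suppose first that $\gamma=0$. Then $Y=\one_B(X)$ almost surely, where $B=\{\eta=1\}\in\Sigma$. By the law of large numbers in each cell, the expected error of the table learner with parameters $(m,s)$ tends to $\delta_m(B)$ as $s\to\infty$. So there are table learners $\mathsf A_j$ of arbitrarily small expected error. Lemma~\ref{lem:select} with $i=2j+2$ gives $e_n(L^*,P)\to0$.

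Suppose now that $\gamma>0$. We show that the measure $Q$ with density $|y-\eta(x)|/(2\gamma)$ with respect to $P$ is a shattered distribution. For $B\in\Sigma$,
\[
Q\{Y=1,X\in B\}=\frac1{2\gamma}\int_B\eta(1-\eta)\,d\mu=Q\{Y=0,X\in B\}.
\]
Thus $Q$ is a probability measure with $Q\{Y=1\}=1/2$, and the conditional laws $Q_0,Q_1$ of $X$ given $Y=0$ and $Y=1$ agree on $\Sigma$. Since the density is bounded, $Q$ is realizable, and $Q_0,Q_1$ have bounded densities with respect to $\mu$.

For $n\ge2$ and $y\in\{0,1\}^n$, let $\lambda_y$ be the law of $T(X_1,\dots,X_n)$ under $Q_{y_1}\otimes\dots\otimes Q_{y_n}$. We have $\lambda_y\{\tau\}=\int u\,dQ_{y_n}$, where $u$ is as in Lemma~\ref{lem:sigma} and $w$ is the density of $Q_{y_1}\otimes\dots\otimes Q_{y_{n-1}}$. Hence $\lambda_y$ does not depend on $y_n$. Permuting a list permutes the coordinates of its trace, so the same holds for every coordinate of $y$. All the laws $\lambda_y$ are therefore equal to one law $\lambda$.

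A sample from $Q$ is almost surely consistent, and it has labels $y$ with positive probability. So $\lambda_y$ is concentrated on traces that contain $y$. Then $\lambda$ is concentrated on traces that contain every $y$, that is, on $\{0,1\}^n$. The case $n=1$ follows by projection. Thus $Q$ is shattered, contrary to the hypothesis.
\end{proof}

\subsection{Summary}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:char}]
The first item of Theorem~\ref{thm:char} follows from Theorem~\ref{thm:expup} and the lower bound after it. The second follows from Theorems~\ref{thm:explow} and~\ref{thm:linup}, and the third from Theorems~\ref{thm:linlow} and~\ref{thm:cons}. The fourth was observed at the start of this section. The four hypotheses cover all classes, and the four conclusions exclude one another. The uniform bound was proved after Lemma~\ref{lem:select}.
\end{proof}

\section{Larger and smaller classes}

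\subsection{Enlarging the class restores the optimal rate}

We prove the two parts of Theorem~\ref{thm:enlarge} together. A finite domain carries no infinite tree and no twin system, so we take $\X=\N$. Let $K=\overline{\cH}_\N$ be the closure of $\cH$ in $\{0,1\}^\N$. It has the same traces as $\cH$.

In the Littlestone case, call a subset of $\{0,1\}^\N$ \textbf{small} if it is finite. In the VCL case, call it small if it is closed and has finite VC dimension. In either case, finite unions and closed subsets of small sets are small. A \emph{cylinder} is a set defined by prescribing finitely many values. The first step is a Cantor--Bendixson argument.

\begin{lem}\label{lem:cb}
If $\cH$ has no infinite tree of the given kind, then $K$ is the union of small sets $K_1\subseteq K_2\subseteq\cdots$.
\end{lem}

\begin{proof}
Let $U$ be the union of all sets $C\cap K$, with $C$ a cylinder, that are countable unions of small sets. There are countably many cylinders, so $U$ is itself such a union. Suppose that the closed set $K'=K\setminus U$ is nonempty.

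If a cylinder $C$ meets $K'$, then $C\cap K'$ is not small. Otherwise $C\cap K=(C\cap K')\cup(C\cap U)$ would be a countable union of small sets, and so would lie in $U$. Hence $C\cap K'$ shatters a point in the Littlestone case, and arbitrarily long tuples in the VCL case. Each labelling of the shattered points defines a subcylinder that again meets $K'$. Starting from the whole space, we obtain an infinite tree. This contradiction shows that $K=U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:enlarge}]
Suppose that $\cG\supseteq\cH$ has no infinite twin sequence, or no infinite VC-twin sequence. Then $L^*$, run with the traces of $\cG$, learns $\cH$ at rate $e^{-n}$ or $1/n$ respectively. By Theorem~\ref{thm:source}, $\cH$ has no infinite tree of the corresponding kind.

Conversely, suppose that there is no such tree, and take $K_1\subseteq K_2\subseteq\cdots$ from Lemma~\ref{lem:cb}. Write $f^x$ for the function obtained from $f$ by changing its value at $x$, and define
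\[
\cG=K\cup\{f^x:x\in\N,\ f\in K_x\}.
\]
This set is closed. Indeed, consider a convergent sequence $f_t^{x_t}$. If $x_t$ is unbounded, the limit is also a limit of members of $K$. Otherwise $x_t$ equals some $x$ infinitely often, and $K_x$ is closed. In particular $\cG$ is a concept class, parametrized by itself.

Suppose that $\cG$ has an infinite twin sequence in the Littlestone case, or an infinite VC-twin sequence in the VCL case. Let $A$ be its point set, which is infinite, and $h$ its labelling. By compactness $\overline{\cG}_A$ is the set $\cG|_A$ of restrictions to $A$. Let $M$ be the set of members of $\cG|_A$ that differ from $h$ at finitely many points.

We claim that some $g\in M$ is not in $K|_A$. Suppose otherwise. Each $g\in M$ is then the restriction of a function that lies in $K_x$ for all large $x$. So $g^x\in M$ for all large $x\in A$. We can thus choose $x_1<x_2<\cdots$ in $A$, one at a time, so that changing $h$ on any subset of $\{x_1,\dots,x_r\}$ gives a member of $M\subseteq K|_A$. Then $\cH$ shatters every finite subset of $\{x_1,x_2,\dots\}$, and has infinite trees of both kinds. This proves the claim.

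Fix such a $g$. Since $K|_A$ is compact, there is a finite $D\subseteq A$ on which $g$ agrees with no member of $K$. A member of $\cG$ that agrees with $g$ on $D$ must therefore have its exception in $D$. That is,
\[
W:=\{f\in\cG:f|_D=g|_D\}\subseteq\bigcup_{x\in D}\{f^x:f\in K_x\},
\]
and so $W$ is small.

On the other hand, for all large $\ell$ the list $E_\ell$ includes $D$, and $g$ agrees with $h$ on level $\ell$ by Lemma~\ref{lem:basic}(b). By Lemma~\ref{lem:basic}(d), the members of $W$ that agree with $g$ on $E_\ell$ shatter a tuple of level $\ell$. In particular, one of them first differs from $g$ at level $\ell$. So $W$ is infinite, and in the VCL case it has infinite VC dimension. This is a contradiction.
\end{proof}

\subsection{The minimal obstructions}

Theorem~\ref{thm:basis} rests on the following normal form. We treat an infinite twin sequence (case I) and an infinite VC-twin sequence (case II) in parallel. As before, $A$ is the point set and $h$ is the labelling.

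\begin{lem}\label{lem:normal}
There are disjoint finite sets $D_1,D_2,\ldots\subseteq A$ and finite families $G_1,G_2,\ldots\subseteq\overline{\cH}_A$ with the following properties.
\begin{itemize}
\item Each $g\in G_k$ agrees with $h$ on $\bigcup_{j<k}D_j$ and takes a single value $c(g)$ on $\bigcup_{j>k}D_j$.
\item In case I, $D_k$ consists of one point of each label, and each of the two is misclassified by a member of $G_k$.
\item In case II, $D_k$ has at least $2k$ points of each label and is shattered by $G_k$.
\end{itemize}
\end{lem}

\begin{proof}
We first arrange that each $g\in G_k$ is constant on each later set $D_j$ separately. We work in stages, each using levels beyond all those used before. At stage $k$ the families $G_1,\dots,G_{k-1}$ hold $r$ functions in total. We will modify these by exchanges (Lemma~\ref{lem:basic}(c)), which leave earlier levels untouched.

In case I, among the next $2^r+1$ levels there are $\ell<m$ such that each of the $r$ functions takes equal values at $z_\ell^0$ and $z_m^0$. By an exchange at level $m$, make each function take at $z_m^1$ its former value at $z_m^0$. Each is now constant on $D_k=\{z_\ell^0,z_m^1\}$. Lemma~\ref{lem:basic}(d), applied to $h$ at levels $\ell$ and $m$, supplies the two members of $G_k$.

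In case II, take a new level $\ell\ge4k2^r$ and any of its tuples $z$. There is a set $I$ of $4k$ positions of $z$ on which each of the $r$ functions is constant. Choose $y$ with $2k$ zeros and $2k$ ones in $I$. By an exchange, make each function take on $z_\ell^y$ its former values on $z$. Let $D_k$ consist of the points of $z_\ell^y$ in the positions $I$. By Lemma~\ref{lem:basic}(d), these points are distinct and are shattered by a finite family $G_k$ whose members agree with $h$ on $E_\ell$.

The value of each function at each point changes only finitely often. So the functions converge to members of $\overline{\cH}_A$, and the limits retain the properties just arranged.

Finally, keep $D_1$, and pass to an infinite subsequence of the later sets along which the constant taken by each $g\in G_1$ does not change. This is possible because $G_1$ is finite. Keep the first remaining set and repeat with its family. Renumbering the sets that are kept gives the lemma.
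\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
Each $\cP_{c_0c_1}$ has the infinite twin sequence $z_\ell^1=2\ell-1$, $z_\ell^0=2\ell$. Indeed, the concepts $g_k$ with $k\le2\ell-2$ take equal values at these two points. The others agree with parity on $E_\ell$ and realize both values at each point. We saw in Section~\ref{sec:versus} that $\cB_0$ and $\cB_1$ have infinite VC-twin sequences. By Theorems~\ref{thm:explow} and~\ref{thm:linlow}, the stated conditions are necessary.

For sufficiency we use Theorems~\ref{thm:expup} and~\ref{thm:linup} and the transitivity of containment. It remains to show that a class in case I contains one of $\cP_{00},\cP_{11},\cP_{10}$, and that a class in case II contains $\cB_0$ or $\cB_1$. Apply Lemma~\ref{lem:normal}.

In case I, let $g_{k,a}\in G_k$ misclassify the point of $D_k$ with label $a$. For infinitely many $k$, the pair $(c(g_{k,0}),c(g_{k,1}))$ equals the same $(c_0,c_1)$. Map $j\in\N$ to the point with label $j\bmod2$ in the $j$th of these sets. This shows that the class contains $\cP_{c_0c_1}$. Moreover $\cP_{01}$ contains $\cP_{10}$, because the concept $g_{3k-1}$ of $\cP_{01}$, composed with $j\mapsto3j$, is the concept $g_k$ of $\cP_{10}$.

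In case II, choose disjoint $D',D''\subseteq D_k$, each with $k$ points of each label. Suppose that the members of $G_k$ with $c(g)=0$ do not shatter $D'$. Then some pattern on $D'$ is realized only by members with $c(g)=1$, and these shatter $D''$. So there is $c\in\{0,1\}$ such that, for infinitely many $k$, the members of $G_k$ with $c(g)=c$ shatter a subset of $D_k$ with $k$ points of each label. Map $B_j$ injectively into the $j$th of these subsets, carrying the labels $b$ to the labels $h$. This shows that the class contains $\cB_c$.
\end{proof}

\begin{rem}
No class in either list contains another class of the same list. All five classes separate points, so the map $\iota$ would have to be injective. For $\cP_{00}$ and $\cB_0$, at most one consistent labelling of any given set has infinitely many ones. For $\cP_{11}$ and $\cB_1$, at most one has infinitely many zeros. The other classes of the respective list violate these conditions. Lastly, $\cP_{10}$ is a chain, while $\cP_{00}$ and $\cP_{11}$ are not.
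\end{rem}

\appendix

\section{Learners that see the points}\label{app}

A \textbf{presentation} of $\cH$ is a class $\cH\circ\pi=\{h\circ\pi:h\in\cH\}$, where $\pi:[0,1)\to\X$ is a Borel surjection. It has an infinite Littlestone or VCL tree exactly when $\cH$ does.

An \textbf{oracle learner} receives the training examples, the test point and a random seed. It may then ask adaptively whether finite labelled subsets of $[0,1)$ are consistent with the presented class. The queries need not involve observed points. Its queries and its prediction are Borel functions of its input and of the previous answers, and it must stop after finitely many queries on every presentation.

The rule $L^*$ is an oracle learner, and its guarantees for $\cH$ hold on all presentations of $\cH$. No oracle learner has a better rate on all of them.

\begin{prop}
Fix an oracle learner. If $\cH$ has an infinite twin sequence, then for some presentation and some realizable distribution the expected error is at least $\frac1{20n}$ infinitely often. If $\cH$ has an infinite VC-twin sequence, the same holds with $R(n)/5$, for any given $R(n)\to0$.
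\end{prop}

\begin{proof}
We adapt Lemma~\ref{lem:lower}. Fix a Cantor set $C\subseteq[0,1)$ of Lebesgue measure zero, a Borel surjection $\psi:C\to\X$, and a point $x_*$ of the first level. Let $U$ and the variables $U_{\ell,i}$, one for each address, be independent, uniform on $[0,1)$, and independent of $\mathbf y$.

Let $\pi$ map $U_{\ell,i}$ to the $i$th point of $z_\ell^{y_\ell}$, map $U+c\bmod1$ to $\psi(c)$ for $c\in C$, and map everything else to $x_*$. Almost surely this defines a Borel surjection. Give the example $(U_{\ell,i},y_\ell(i))$ probability $p_\ell/k_\ell$. This distribution is realizable for $\cH\circ\pi$.

Compare the true run with a fictitious run, in which the oracle uses $\pi$ on the training and test points and treats all other points as $x_*$. Condition on $\mathbf y$, the seed, the sampled addresses and their locations. The fictitious run is then fixed and mentions at most countably many points, while $U$ and the unsampled $U_{\ell,i}$ are still uniform. Almost surely, then, $\pi$ equals $x_*$ at every unobserved point that it mentions, and the two runs coincide.

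On the event $\Omega_\ell$ with $\ell\ge2$, we have $x_*\in E_\ell$, so the fictitious oracle depends on $y_\ell$ only through $T(E_\ell,z_\ell^{y_\ell})$. This trace is the same for all $y_\ell$, and the training labels do not include the test bit. The learner therefore errs with conditional probability $1/2$. The rest of the proof of Lemma~\ref{lem:lower} applies, conditioning on $(\mathbf y,U,(U_{\ell,i}))$ in place of $\mathbf y$. Choose the parameters as in Theorems~\ref{thm:explow} and~\ref{thm:linlow}.
\end{proof}

Case (iv) of Theorem~\ref{thm:main} has no counterpart for oracle learners, since a learner that sees points of $[0,1)$ can be consistent for every distribution \cite{Sto}.

\end{document}
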